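# How Similar Must Segments Be? Limits of Mixed Logit Pricing with Segment-Independent Price Sensitivities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study product-line pricing under discrete mixed multinomial logit (MMNL) demand when price sensitivities vary across products but not across segments. Li, Webster, Mason and Kempf (2019) show that optimal prices are unique if the segments are sufficiently similar, but do not quantify this for multiple products. We determine how far such a guarantee can extend. Let 1 + σ be the largest ratio between a product's attractions in two segments, and let κ be the largest ratio between two price sensitivities.

Optimal prices are unique whenever σ ≤ κ^(−1/2). As κ → ∞, the largest radius that guarantees uniqueness is (2 + 2√2 + o(1))κ^(−1/2), and three products and two segments attain this constant. Tractability extends further. For σ ≤ κ^(−1/3), profit is concave in aggregate shares once total share is fixed. This gives an approximation scheme that is polynomial in the input size, the inverse accuracy and the magnitude of the parameters. The exponent 1/3 is optimal: for any α < 1/3, no such scheme exists for σ ≤ κ^(−α) unless P = NP. Thus unconstrained continuous pricing is NP-hard even for arbitrarily similar segments, when κ and the number of segments may grow.

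**Keywords:** *Pricing, Mixed Multinomial Logit, Uniqueness, Computational Complexity*

## 1 Introduction

A firm that divides its customers into segments gains a better description of demand, but gives up the simple structure of multinomial logit (MNL) pricing. It is natural to expect that little is lost when the segments are nearly alike. To act on this expectation, the firm needs to know how alike they must be.

Consider the products in Table 1. The two segments have weights 0.50725 and 0.49275, and costs are zero. Each product's attraction is within 2.5% of a base level common to both segments. With identical segments, the optimal prices would be unique. Yet for suitable base levels this market has two optimal price vectors (Appendix A.2). Product 3 makes the optimal markups very large, so small changes in who buys products 1 and 2 matter as much as those products' own price responses.

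Table 1: Nearly Identical Segments with Non-unique Optimal Prices.

| Product | Price sensitivity | Attraction, segment 1 | Attraction, segment 2 |
|---|---|---|---|
| 1 | 1 | $1.025A_1$ | $0.975A_1$ |
| 2 | 1 | $0.975A_2$ | $1.025A_2$ |
| 3 | $10^{-4}$ | $1.025A_3$ | $0.975A_3$ |

Li et al. (2019) give two guarantees for similar segments. Both assume, as we do throughout, that price sensitivities do not depend on the segment. Their Proposition 1 treats one product whose attractions differ by a factor of at most 2. Their Proposition 2 treats multiple products and asserts concavity and uniqueness in some neighborhood of identical segments. They remark that this neighborhood is very hard to identify.

We measure segment differences by the radius σ and product differences by the sensitivity ratio κ, and find two distinct limits.

1. **Uniqueness ends at order $\kappa^{-1/2}$.** Optimal prices are unique for $\sigma\le\kappa^{-1/2}$, whatever the numbers of products and segments. For equal sensitivities, this extends the factor 2 to any number of products. As $\kappa\to\infty$, the exact limit is asymptotic to $(2+2\sqrt2)\kappa^{-1/2}$.
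2. **Tractability ends near $\kappa^{-1/3}$.** Up to this radius, pricing reduces to concave programs and a search over total market share. Unless P = NP, no smaller exponent admits a fully polynomial approximation scheme when κ and the number of segments may grow. Under the exponential time hypothesis (ETH), the radius can be enlarged by at most a factor of order $(\log\kappa)^{1/3}$.

The limits differ because the leading effect of heterogeneity on curvature, of order $\kappa\sigma^2$, acts only through changes in total share. At fixed total share the effect is of order $\kappa\sigma^3$. We show that this smaller effect can encode satisfiability problems of size proportional to $\kappa\sigma^3$.

Section 2 reviews related work. Section 3 states the results, and Section 4 concludes. The appendix contains the proofs.

## 2 Prior Research

Under MNL demand, profit is not concave in prices (Hanson and Martin 1996), but it is concave in market shares (Song and Xue 2007, Dong et al. 2009). Li and Huh (2011) prove this for arbitrary product-specific sensitivities, so κ is irrelevant to uniqueness when $\sigma=0$. Bounds on sensitivity ratios do appear in uniqueness conditions for the nested logit model (Gallego and Wang 2014).

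For mixtures, the closest work is Li et al. (2019). They use the shares of one reference segment as decision variables. We use aggregate shares, through the inversion of Berry (1994), so our concavity statements concern different coordinates from theirs. Our uniqueness and hardness statements do not depend on coordinates.

Morrow and Skerlos (2011) develop fixed-point forms of the mixed logit first-order conditions. Aksoy-Pierson et al. (2013) obtain a unique equilibrium among single-product firms by bounding market shares, which we leave unrestricted. Van de Geer and Bhulai (2016) prove log-concavity of a Laplace approximation to single-product revenue under a variance bound. They list multiple products and product-specific sensitivities as open directions.

On the computational side, van de Geer and den Boer (2022) give an approximation algorithm for our model that is polynomial in the number of products and exponential in the number of segments. Pham and Mai (2026) extend this type of guarantee to constrained prices. Within the radius $\kappa^{-1/3}$ we remove the exponential dependence. Slightly outside it, we show that polynomial dependence is impossible unless P = NP.

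Zhu et al. (2026) prove NP-hardness with two segments when each price must be chosen from two levels. Hardness is also known for assortment selection (Rusmevichientong et al. 2014, Désir et al. 2022). Those problems have discrete decisions. In our reduction, prices are continuous and unconstrained, and the segments converge to one another. It borrows two standard devices: the two-well free energy of the Curie–Weiss model, and orthogonal signs from a Hadamard matrix.

## 3 Analysis of the Price Optimization Problem

There are $n$ products and $m$ segments, with weights $w_k>0$ summing to one. Product $i$ has cost $c_i$, sensitivity $b_i>0$, and attraction $A_{ik}=e^{a_{ik}}$ in segment $k$. For $\mathbf p\in\mathbb R^n$, let

$$q_{ik}=\frac{A_{ik}e^{-b_ip_i}}{1+\sum_jA_{jk}e^{-b_jp_j}},\qquad q_i=\sum_kw_kq_{ik}.$$

Index 0 denotes no purchase. With markups $\hat p_i=p_i-c_i$, segment profit is $r_k=\sum_i\hat p_iq_{ik}$ and total profit is $\pi=\sum_kw_kr_k$. Define

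$$\lambda=1+\sigma=\max_{i,k,l}\frac{A_{ik}}{A_{il}},\qquad \kappa=\frac{\max_ib_i}{\min_ib_i},\qquad L=\kappa+\max_{i,k}|a_{ik}-b_ic_i|.$$

We choose the unit of money so that $\beta_i:=1/b_i\in[1,\kappa]$.

Let $(I,K)$ be a random customer's choice and segment. Write $E_i$, $\mathrm{Var}_i$ and $\mathrm{Cov}_i$ for moments conditional on $I=i$, and put $\rho_i=E_i[r_K]$. Then

$$\partial\pi/\partial p_i=b_iq_i(\beta_i+\rho_i-\hat p_i).\tag{1}$$

We use two known facts. First, the optimal profit $\pi^*$ is attained, and every optimum satisfies

$$\beta_i\le\hat p_i\le\beta_i+\kappa(L+\log n).\tag{2}$$

This is a weaker form of bound (9) in Li et al. (2019). To see it, recall that the best profit $r$ from segment $k$ alone solves $r=\sum_i\beta_ie^{a_{ik}-b_ic_i-1-b_ir}$ (Li and Huh 2011), so $r\le\kappa(L+\log n)$. Raising negative markups to zero increases profit. By (1), so does moving nonnegative markups into the intervals (2).

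Second, $\mathbf p\mapsto\mathbf q=(q_1,\dots,q_n)$ is an analytic diffeomorphism onto $\{\mathbf q>0:\sum_iq_i<1\}$. Indeed, with $\ell_i=-b_ip_i$,

$$\mathbf q=\nabla G(\boldsymbol\ell),\qquad G(\boldsymbol\ell)=\sum_kw_k\log\Big(1+\sum_iA_{ik}e^{\ell_i}\Big).$$

The Hessian of $G$ is positive definite, and $G(\boldsymbol\ell)-\mathbf q\cdot\boldsymbol\ell$ is coercive for each such $\mathbf q$. We write $\Pi(\mathbf q)$ for profit as a function of aggregate shares.

### 3.1 Characterizing the Uniqueness Radius

Fix prices. For functions of the segment, let $\langle f,g\rangle=E_0[f_Kg_K]$, with norm $\|\cdot\|$. Put $\xi_{ik}=A_{ik}/E_0[A_{iK}]-1$ and $\xi_{0k}=0$. Then

$$P(K=k\mid I=i)=(1+\xi_{ik})\,P(K=k\mid I=0).\tag{3}$$

Move prices along $p_i-t\beta_iu_i$, with the conventions $u_0=\beta_0=\hat p_0=0$. Let $\dot{\mathbf q}$ be the derivative of the shares at $t=0$, and let $H(\mathbf u)=\dot{\mathbf q}^{\mathrm T}\nabla^2\Pi\,\dot{\mathbf q}$. Define

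$$\mu=E[u_I],\qquad d^2=\mathrm{Var}(u_I),\qquad \bar u_k=\sum_iq_{ik}u_i,$$

$$\eta=\sum_iq_i\xi_i,\qquad X=\sum_iq_i\beta_i\xi_i,\qquad Y=\sum_iq_i(u_i-\mu)\xi_i.$$

**Lemma 1.** *We have $\bar u-\mu=Y/(1+\eta)$ and*

$$H(\mathbf u)=-E[\beta_Iu_I^2]+2\mu\langle X,\bar u-\mu\rangle+\mathcal E,\qquad |\mathcal E|\le\frac{\lambda+1}{4}\kappa\sigma^3d^2.$$

*The middle term has absolute value at most $\kappa\sigma^2|\mu|d/2$. If $\sum_{i\ge1}\dot q_i=0$, then $|\mu|\le\sigma^2d/4$.*

The first term is the curvature already present under MNL demand. Finding the worst case of the middle term gives the uniqueness radius. Let $T^*=(2+2\sqrt2)^2$.

**Proposition 1.**

*(i) If $\kappa\sigma^2\le1$, then Π is strictly concave, and the optimal price vector is the only stationary point of π.*

*(ii) For every $T<T^*$ there is a $\kappa_0$, depending only on $T$, such that the same conclusions hold whenever $\kappa\ge\kappa_0$ and $\kappa\sigma^2\le T$.*

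*(iii) For every $T>T^*$ and all sufficiently large κ, some instance with three products, two segments, zero costs and $\kappa\sigma^2=T$ has at least two optimal price vectors.*

Under (i) or (ii), any method that converges to a stationary point finds the global optimum. Part (iii) shows that no single neighborhood in Proposition 2 of Li et al. (2019) serves all price sensitivities.

### 3.2 Limits of Optimization Algorithms

An *approximation scheme* here is a deterministic algorithm that takes rational $(w,a,b,c)$ and $\delta\in(0,1)$ and returns prices with profit at least $(1-\delta)\pi^*$. Its running time must be polynomial in the input length, $1/\delta$ and $L$. Every fully polynomial approximation scheme qualifies, so allowing dependence on $L$ strengthens our lower bounds.

**Proposition 2.** *If $\kappa\sigma^3\le1$, then the restriction of Π to each set $\{\mathbf q>0:\sum_iq_i=Q\}$, $0<Q<1$, has a negative definite Hessian. These instances admit an approximation scheme.*

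The next result shows that little more is possible. We use ETH in the following form (Impagliazzo et al. 2001): for some $\theta_0>0$, 3SAT with $M$ clauses cannot be decided in time $O(2^{\theta_0M})$.

**Proposition 3.** *The following statements hold even with zero costs and with all but one product sharing the same sensitivity.*

*(i) Fix $0\le\alpha<1/3$ and $\sigma_0>0$. Unless P = NP, the instances with $\sigma\le\min\{\sigma_0,\kappa^{-\alpha}\}$ admit no approximation scheme.*

*(ii) Suppose $g(\kappa)/\log\kappa\to\infty$. Under ETH, the instances with $\kappa\sigma^3\le g(\kappa)$ admit no approximation scheme.*

*(iii) For every $N$ and all sufficiently large κ, some instance with $2N+1$ products, at most $8N$ segments and $\kappa\sigma^3\le72000N$ has at least $2^N$ local maxima.*

In the construction, one price-insensitive product makes some segments more profitable than others. Terms of order κ and $\kappa\sigma^2$ fix its price and the total attraction of the other products. The term of order $\kappa\sigma^3$ is a difference of two covariance forms, which we use to encode linear equations. Together with the entropy term of logit profit, it makes each pair of products behave like a Boolean variable.

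### 3.3 Efficient Frontier of Profit and Market Share

Li et al. (2019) trace optimal profit against total share by maximizing $\pi+\gamma\sum_iq_i$ for varying $\gamma\in\mathbb R$. Between our two limits, this procedure can skip part of the frontier even if every maximization is exact.

**Corollary 1.** *For every $T>T^*$ and all sufficiently large κ, the instance in Proposition 1(iii) has an open interval of total shares that no maximizer of $\pi+\gamma\sum_iq_i$ attains, for any γ. Its profit is nevertheless strictly concave in shares at every fixed total share.*

When $\kappa\sigma^3\le1$, a firm can avoid this gap by imposing its share target directly as a linear constraint on $\mathbf q$.

## 4 Conclusion

With segment-independent sensitivities, similarity of segments protects logit pricing only relative to the spread of sensitivities across products. Uniqueness is guaranteed up to a radius asymptotic to $(2+2\sqrt2)\kappa^{-1/2}$. Efficient approximation is possible up to $\kappa^{-1/3}$, and this exponent is optimal unless P = NP.

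These are worst-case limits. The hard instances have large κ and preference values of order κ, and we claim no hardness for bounded κ. The exact uniqueness radius at a fixed κ remains open. So does the complexity when $\kappa\sigma^3$ lies between 1 and order $\log\kappa$.

## A Appendix

Inside expectations we often omit the subscripts $I$ and $K$.

### A.1 Proof of Lemma 1

*Basic bounds.* Under $E_0$, the variable $1+\xi_i$ has mean 1 and lies in some interval $[x,\lambda x]$. Its variance is therefore at most $(\lambda x-1)(1-x)\le\sigma^2/(4\lambda)$. Hence

$$\lambda^{-1}\le1+\xi_{ik}\le\lambda,\qquad \|\xi_i\|\le\bar\xi:=\frac{\sigma}{2\sqrt\lambda}.$$

It follows that $\lambda^{-1}\le1+\eta_k\le\lambda$, $\|\eta\|\le\bar\xi$, $\|X\|\le\kappa\bar\xi$ and $\|Y\|\le\bar\xi d$. The functions $\eta$, $X$ and $Y$ have mean zero under $E_0$.

By (3), $q_{ik}=q_i(1+\xi_{ik})/(1+\eta_k)$. Multiplying by $u_i-\mu$ and summing over $i\ge0$ gives $\bar u-\mu=Y/(1+\eta)$. Thus

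$$\|\bar u-\mu\|\le\lambda\bar\xi d,$$

which yields the bound on the middle term.

We also have $\dot q_0=-q_0E_0[\bar u]$. If this vanishes, then $\mu=\langle1+\eta,\bar u\rangle=\langle\eta,\bar u-\mu\rangle$. Hence $|\mu|\le\lambda\bar\xi^2d=\sigma^2d/4$.

*The Hessian.* Changing costs adds an arbitrary linear function to Π and changes no quantity in the lemma. We may therefore choose real costs that make the given point stationary. Then $H(\mathbf u)$ is the second derivative of π along the price path. By (1), $\hat p_i=\beta_i+\rho_i$ for $i\ge1$.

Along the path,

$$\dot q_{ik}=q_{ik}(u_i-\bar u_k),\qquad \ddot q_{ik}=q_{ik}\big[(u_i-\bar u_k)^2-\mathrm{Var}(u_I\mid K=k)\big].$$

Therefore

$$H(\mathbf u)=-2E[\beta u(u-\bar u)]+E[(\hat p-r)(u-\bar u)^2].$$

Conditioning on $K$ gives $E[(\hat p-r)\bar u^2]=0$. Stationarity gives $E[(\hat p-r)u^2]=E[\beta u^2]$ and $E[(\hat p-r)u\bar u]=E[(\beta+\rho-r)u\bar u]$. Substituting,

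$$H(\mathbf u)=-E[\beta u^2]+2\sum_{i\ge0}q_iu_i\,\mathrm{Cov}_i(r,\bar u).\tag{4}$$

For any function $f$ of the segment,

$$\sum_{i\ge0}q_i\mathrm{Cov}_i(r,f)=E[(\hat p_I-\rho_I)f_K]=\sum_{i\ge1}q_i\beta_iE_i[f]-q_0\rho_0E_0[f].$$

Taking $f=1$ shows that $q_0\rho_0=\sum_iq_i\beta_i$. Using (3), we obtain

$$\sum_{i\ge0}q_i\mathrm{Cov}_i(r,f)=\langle X,f\rangle.\tag{5}$$

Equations (4) and (5) give the stated decomposition, with

$$\mathcal E=2\sum_{i\ge0}q_i(u_i-\mu)\mathrm{Cov}_i(r,\bar u).$$

*The remainder.* Since $\mathrm{Var}_if=\min_xE_i[(f-x)^2]$, equation (3) implies

$$\lambda^{-1}\mathrm{Var}_0f\le\mathrm{Var}_if\le\lambda\mathrm{Var}_0f.$$

Taking $f=r$ in (5) now gives $\sqrt{\mathrm{Var}_0r}\le\lambda\|X\|\le\lambda\kappa\bar\xi$.

The symmetric form $\mathrm{Cov}_i-\frac12(\lambda+\lambda^{-1})\mathrm{Cov}_0$ has norm at most $\frac12(\lambda-\lambda^{-1})$ relative to $\mathrm{Var}_0$. It may replace $\mathrm{Cov}_i$ in $\mathcal E$, because $\sum_{i\ge0}q_i(u_i-\mu)=0$. Consequently,

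$$|\mathcal E|\le d(\lambda-\lambda^{-1})(\lambda\kappa\bar\xi)(\lambda\bar\xi d)=\frac{\lambda+1}{4}\kappa\sigma^3d^2.\qquad\square$$

### A.2 Proof of Proposition 1

**(i)** Here $\sigma\le1$, and $E[\beta u^2]\ge\mu^2+d^2$. For $\mathbf u\ne0$, Lemma 1 gives

$$H(\mathbf u)\le-\mu^2+\tfrac12|\mu|d-\tfrac14d^2<0.$$

Thus Π is strictly concave. Its maximum is attained, so it has exactly one stationary point.

**(ii)** Take κ large enough that $\sigma\le1$. Normalize $\mathbf u$ so that $E[\beta u^2]=1$ and $\mu\ge0$. Then $\mu^2+d^2\le1$. Since $|(1+\eta_k)^{-1}-1|\le\sigma$, Lemma 1 gives

$$H(\mathbf u)\le-1+2\mu\langle X,Y\rangle+2\kappa\sigma^3.\tag{6}$$

Suppose $X\ne0$, and define

$$\chi_i=\frac{2\langle\xi_i,X\rangle}{\sigma\|X\|}\in[-1,1],\qquad \phi_i=\frac{\beta_i}{\kappa}\max\{\chi_i,0\},\qquad h=E[\phi]<1.$$

Then

$$\|X\|=\frac\sigma2E[\beta\chi]\le\frac{\kappa\sigma h}2,\qquad 2\mu\langle X,Y\rangle=\sigma\|X\|\,\mu E[\chi(u-\mu)].\tag{7}$$

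We have $|\chi_i-\phi_i|\le1-\phi_i$. Also $|E[\phi u]|\le\kappa^{-1/2}$, because $\phi_i^2\le\beta_i/\kappa$. These facts imply

$$\mu E[\chi(u-\mu)]\le\kappa^{-1/2}-h\mu^2+E[(1-\phi)\mu|u-\mu|],$$

$$E[(1-\phi)(u-\mu)^2]\le1-(1+h)\mu^2+2\kappa^{-1/2}.$$

Combine them using

$$\mu|u-\mu|\le\frac{1+h}{2(1-h)}\mu^2+\frac{1-h}{2(1+h)}(u-\mu)^2.$$

The terms in $\mu^2$ cancel, leaving

$$\mu E[\chi(u-\mu)]\le\frac{1-h}{2(1+h)}+2\kappa^{-1/2}.$$

Moreover,

$$\frac{h(1-h)}{1+h}=3-(1+h)-\frac2{1+h}\le3-2\sqrt2=\frac4{T^*}.$$

Equations (6) and (7) therefore yield

$$H(\mathbf u)\le-1+\kappa\sigma^2\big(1/T^*+\kappa^{-1/2}+2\sigma\big).$$

This also holds when $X=0$. If $\kappa\sigma^2\le T<T^*$, the right side is negative for all κ beyond a bound depending only on $T$.

**(iii)** *A direction of positive curvature.* Take $\boldsymbol\beta=(1,1,\kappa)$ and $(\chi_0,\chi_1,\chi_2,\chi_3)=(0,1,-1,1)$. Label the two segments $\tau=\pm1$. Given positive shares $q_0,\dots,q_3$ summing to one and $\varepsilon\in(0,1)$, put $\bar\chi=\sum_iq_i\chi_i$ and

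$$A_{i\tau}=1+\varepsilon\chi_i\tau,\qquad w_\tau=\frac{1+\varepsilon\bar\chi\tau}2,\qquad e^{-b_ip_i}=\frac{q_i}{q_0}.$$

Then $w_\tau q_{i\tau}=q_i(1+\varepsilon\chi_i\tau)/2$. So the aggregate shares are as prescribed, $\xi_{i\tau}=\varepsilon\chi_i\tau$, and $\sigma=2\varepsilon/(1-\varepsilon)$.

Every function of the segment is affine in τ, and $\mathrm{Var}_i\tau=1-\varepsilon^2\chi_i^2$. Choose costs that make this point stationary. By (5) with $f=\tau$, the slope of $r$ is $\varepsilon E[\beta\chi]/(1-\varepsilon^2(1-q_0))$. By Lemma 1, the slope of $\bar u$ is $\varepsilon E[\chi(u-\mu)]/(1-\varepsilon^2\bar\chi^2)$.

If $q_1>q_2$, $\mu>0$ and $E[\chi(u-\mu)]>0$, equation (4) gives

$$H(\mathbf u)\ge-E[\beta u^2]+2\kappa\varepsilon^2(1-\varepsilon^2)\,q_3\,\mu\,E[\chi(u-\mu)].\tag{8}$$

Set $h=\sqrt2-1$ and choose

$$(q_1,q_2,q_3)=(1-3h/2-q_0,\ h/2,\ h),\qquad \mathbf u=(2+\sqrt2,\ -\sqrt2,\ 0).$$

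As $q_0\to0$, we have $\mu\to1$, $E[\chi(u-\mu)]\to1$ and $E[\beta u^2]\to2/h$. None of these quantities depends on κ.

Choose ε so that $\kappa\sigma^2=T$. Then $\kappa\varepsilon^2\to T/4$ as $\kappa\to\infty$. The right side of (8) tends to $-2/h+Th/2$, which is positive because $T>T^*=4/h^2$. Hence, for small fixed $q_0$ and all large κ, Π has positive curvature in some direction at this point. Call the point $\mathbf q^\circ$.

*Two optima.* Let $V(\mathbf c)$ be the optimal profit for costs $\mathbf c\in\mathbb R^3$. It is finite and convex. The function $V(\mathbf c)+\mathbf c\cdot\mathbf q^\circ$ is coercive, as one sees by restricting shares to a small ball around $\mathbf q^\circ$. Let $\mathbf c^*$ minimize it.

By (2), the optimal shares for costs near $\mathbf c^*$ stay in a fixed compact set. If the optimum $\mathbf q^*$ at $\mathbf c^*$ were unique, the envelope theorem would give $\nabla V(\mathbf c^*)=-\mathbf q^*$, and hence $\mathbf q^*=\mathbf q^\circ$. This contradicts the positive curvature at $\mathbf q^\circ$, which does not depend on costs. So there are at least two optima.

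Finally, replace $a_{ik}$ by $a_{ik}-b_ic_i^*$ and set costs to zero. This preserves σ, κ and profit as a function of markups. ∎

For Table 1, take $\kappa=10^4$, $\varepsilon=0.025$, $(q_1,q_2,q_3)=(0.38,0.2,0.4)$ and $\mathbf u=(5,-2,0)$. Then $\mu=1.5$, $E[\chi(u-\mu)]=1.43$ and $E[\beta u^2]=10.3$. Inequality (8) gives $H(\mathbf u)>0.4$, and the same argument applies.

### A.3 Proof of Proposition 2

Here $\sigma\le1$. For a nonzero direction that preserves total share, $d>0$ and Lemma 1 gives

$$H(\mathbf u)\le-d^2+\tfrac18\kappa\sigma^4d^2+\tfrac34\kappa\sigma^3d^2\le-\tfrac18d^2<0.$$

For the scheme, absorb costs into the $a_{ik}$. Let $\mathbf p^*$ be optimal, and consider $\mathbf p^*+t\boldsymbol\beta$ for $0\le t\le1$. This path has three properties.

- By (2), all shares, including $q_0$, are at least $e^{-\Lambda}$ for an explicit Λ polynomial in $L$ and $\log n$. In particular, $\pi^*\ge e^{-\Lambda}$.
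- Profit is at least $e^{-t}\pi^*$, since markups rise and each purchase probability keeps at least a fraction $e^{-t}$ of its value.
- The log-odds of total share decrease at rate at least 1/2. Indeed, $q_{0k}\ge q_0/\lambda$, so $\dot q_0=\sum_kw_kq_{0k}(1-q_{0k})\ge q_0(1-q_0)/2$.

Take $O(\Lambda/\delta)$ rational values of $Q$ whose log-odds span $[-\Lambda,\Lambda]$ with gaps at most $\delta/4$. One of them is reached at some $t\le\delta/2$, where profit is at least $(1-\delta/2)\pi^*$.

Fix a rational $\underline q\in[e^{-\Lambda}/4,e^{-\Lambda}/2]$. For each grid value $Q\ge2n\underline q$, maximize Π over $\{\sum_iq_i=Q,\ q_i\ge\underline q\}$ to additive error $\delta e^{-\Lambda}/4$. Return the prices of the best solution, computed accurately enough to lose at most another $\delta e^{-\Lambda}/4$.

The ellipsoid method maximizes a concave function over such a simplex in polynomial time, given a polynomial-time evaluation oracle (Grötschel et al. 1988, Section 4.3). To evaluate Π, we minimize $G(\boldsymbol\ell)-\mathbf q\cdot\boldsymbol\ell$. The minimizer satisfies $\ell_i=\log(q_i/q_0)-\log E_0[A_{iK}]$, so it lies in a known box with polynomially bounded coordinates. On that box, the eigenvalues of $\nabla^2G$ lie between $e^{-\mathrm{poly}(L,n)}$ and 1. Thus polynomially many bits of precision suffice throughout. ∎

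### A.4 Proof of Proposition 3

All constants in $O(\cdot)$ are absolute unless stated otherwise.

**Step 1: Linear equations in signs.** Start with a 3SAT formula having $M$ clauses. For each clause, create six unknowns in $\{\pm1\}$: three variable occurrences, one copy of "true," and two slacks. Impose

$$\pm z_1\pm z_2\pm z_3-z_4+z_5+z_6=0,$$

where the first three signs are those of the literals. Link the occurrences of each variable by a chain of equations $z-z'=0$. Link the copies of "true" in the same way.

After a global sign change, "true" equals 1. The slacks can then satisfy a clause equation exactly when at least one of its literals is true.

So the formula is satisfiable if and only if $B\mathbf z=0$ has a solution in $\{\pm1\}^N$, where $N=6M$. The matrix $B$ has entries in $\{0,\pm1\}$ and at most $N$ rows. It has at most six nonzeros per row and three per column.

**Step 2: A quadratic form with entropy.** Index $2N$ coordinates by $j+$ and $j-$. Put $s_j=(y_{j+}+y_{j-})/2$ and $z_j=(y_{j+}-y_{j-})/2$, and define

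$$W(\mathbf y)=2\sum_jz_j^2-20\sum_js_j^2-|B\mathbf z|^2,\qquad \Psi(\mathbf y)=W(\mathbf y)-\sum_iy_i\log y_i.$$

Let $\mathcal Y=\{\mathbf y>0:\sum_iy_i=2N\}$.

**Lemma 2.** *There are absolute constants $z^*\in[1/\sqrt2,1)$ and $f^*\in[0,2]$ such that, on $\mathcal Y$,*

$$N(f^*-20)-\Psi(\mathbf y)\ge\frac1{26}\sum_j\big[(s_j-1)^2+(|z_j|-z^*)^2\big]+|B\mathbf z|^2.\tag{9}$$

*Equality holds if $s_j=1$ and $|z_j|=z^*$ for all $j$.*

*Proof.* For $0\le t<1$, let

$$J(t)=(1+\sqrt t)\log(1+\sqrt t)+(1-\sqrt t)\log(1-\sqrt t)=\sum_{l\ge1}\frac{t^l}{l(2l-1)}.$$

The derivative $J'$ increases from 1 to infinity, $J'(t)\le1/(1-t)$, and $J''\ge1/3$. Hence $J'(t^*)=2$ for some $t^*\in[1/2,1)$. Set $z^*=\sqrt{t^*}$ and $f^*=2t^*-J(t^*)=\max_t(2t-J(t))$.

For one pair of coordinates, write $t=z^2/s^2$, $s'=s-1$ and $t'=t-t^*$. Then

$$f:=2z^2-y_+\log y_+-y_-\log y_-=2s^2t-sJ(t)-2s\log s.$$

Use $J(t)\ge J(t^*)+2t'+t'^2/6$, $s\log s\ge s'$ and $|t'|\le1$. With $C_0=4t^*-J(t^*)-2$, these give

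$$f\le f^*+C_0s'+4s'^2+\tfrac{13}6|s't'|-\tfrac16t'^2\le f^*+C_0s'+19s'^2-\tfrac1{12}t'^2.$$

On $\mathcal Y$ we have $\sum_js_j'=0$ and $\sum_js_j^2=N+\sum_js_j'^2$. So the left side of (9) is at least $\sum_j(s_j'^2+t_j'^2/12)+|B\mathbf z|^2$. Finally,

$$(|z|-z^*)^2\le(|s'|+\sqrt2|t'|)^2\le25(s'^2+t'^2/12).$$

This proves (9). The equality case follows by substitution. ∎

If the formula is satisfiable, Ψ therefore attains $N(f^*-20)$. Otherwise, for any $\mathbf y\in\mathcal Y$, the sign vector of $\mathbf z$ (with zeros assigned sign 1) violates some row $l$. Hence

$$z^*\le|(B\mathbf z)_l|+\sum_{j:B_{lj}\ne0}\big||z_j|-z^*\big|.$$

By Cauchy–Schwarz, the right side of (9) is at least $(z^*)^2/(1+6\cdot26)$. In the unsatisfiable case we thus have

$$\Psi\le N(f^*-20)-1/314\quad\text{on }\mathcal Y.\tag{10}$$

**Step 3: The market.** Write

$$W(\mathbf y)/16=\sum_l(\mathbf v_l^+\cdot\mathbf y)^2-\sum_l(\mathbf v_l^-\cdot\mathbf y)^2.$$

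The forms with a plus sign are $\sqrt2z_j/4$. Those with a minus sign are $\sqrt{20}s_j/4$ and $(B\mathbf z)_l/4$. Each family has at most $2N$ members. Within each family, the absolute coefficients of any coordinate sum to at most $(\sqrt5+3/2)/4<1$.

Take a Sylvester–Hadamard matrix of order $R$, with $2N<R\le4N$. Let $h_{\omega l}$ be the entries of its nonconstant columns, which are orthogonal and have mean zero. Create $2R$ equally weighted segments $k=(\tau,\omega)$, where $\tau=\pm1$ and $1\le\omega\le R$. Set $\boldsymbol\zeta_k=\sum_lh_{\omega l}\mathbf v_l^\tau$. Then

$$|\zeta_{ik}|\le1,\qquad E[\boldsymbol\zeta\mid\tau]=0,\qquad E[\tau(\boldsymbol\zeta\cdot\mathbf y)^2]=W(\mathbf y)/32.\tag{11}$$

For $0<\varepsilon\le1/10$, put $\kappa=576N/\varepsilon^3$. There are $n=2N+1$ products, all with zero cost:

$$b_i=1,\quad A_{ik}=\frac{2e^\kappa}N(1-\varepsilon\tau+\varepsilon\zeta_{ik})\quad(i\le2N),$$

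$$b_n=1/\kappa,\quad A_{nk}=e^2(1+\varepsilon\tau).$$

We have $\sigma\le5\varepsilon$, $\kappa\sigma^3\le72000N$ and $L=O(\kappa)$.

**Step 4: A global estimate of profit.** For any prices, define

$$v=e^{2-p_n/\kappa},\qquad y_i=e^{\kappa-p_i},\qquad x_i=2y_i/N\quad(i\le2N).$$

Let $S=\sum_ix_i$, $\tilde{\mathbf y}=4\mathbf y/S\in\mathcal Y$ and $P=\kappa+\kappa\varepsilon^2/12$.

**Lemma 3.** *There are absolute constants $C,\varepsilon_0>0$ such that the following hold for $\varepsilon\le\varepsilon_0$.*

*(a) If $v=1$ and $S=4$, then $\pi\ge P+\Psi(\tilde{\mathbf y})/(3N)-CN\sqrt\varepsilon$.*

*(b) If $\pi\ge P-7$, then $|v-1|+|S-4|\le C\sqrt\varepsilon$ and $\pi\le P+\Psi(\tilde{\mathbf y})/(3N)+CN\sqrt\varepsilon$.*

*Proof.* Let $D=1+v+S$. The logit denominator in segment $k$ is

$$D_k=D+\varepsilon\Delta_k,\qquad \Delta_k=\tau(v-S)+\boldsymbol\zeta_k\cdot\mathbf x,\qquad |\Delta_k|\le2D.$$

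Substituting $p_n-\kappa=\kappa(1-\log v)$ and $p_i-\kappa=-\log y_i$ gives the exact identity

$$\pi=\kappa-U+\kappa\varepsilon E[\tau/D_K]+Z,$$

where

$$U=\kappa(1-v+v\log v)\,E\Big[\frac{1+\varepsilon\tau}{D_K}\Big],\qquad Z=-\sum_{i\le2N}x_i\log y_i\;E\Big[\frac{1-\varepsilon\tau+\varepsilon\zeta_{iK}}{D_K}\Big].$$

Since $v\log v\ge2v-2\sqrt v$, we have $U\ge\kappa(\sqrt v-1)^2/(2D)$. Since $-y\log y\le1/e$, the term $Z$ is bounded above by an absolute constant.

By (11), $E[\tau\Delta]=v-S$ and $E[\tau\Delta^2]=W(\mathbf x)/32$. Expanding $1/D_k$ gives, uniformly over all prices,

$$\pi=\kappa-U+\kappa\varepsilon^2\frac{S-v}{D^2}+\frac{18N\,W(\mathbf x)}{D^3}+Z+O(N\varepsilon).\tag{12}$$

Also $|W(\mathbf x)|\le32S^2$ by (11), so the term containing $W$ is $O(N)$.

Whenever $|v-1|+|S-4|=O(\sqrt\varepsilon)$, we claim that

$$\frac{18N\,W(\mathbf x)}{D^3}+Z=\frac{\Psi(\tilde{\mathbf y})}{3N}+O(N\sqrt\varepsilon).\tag{13}$$

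The first term equals $(S/4)^2(6/D)^3W(\tilde{\mathbf y})/(3N)$, and $|W(\tilde{\mathbf y})|=O(N^2)$. The $i$th summand of $Z$ equals

$$-(1+O(\sqrt\varepsilon))\frac{\tilde y_i}{3N}\big(\log\tilde y_i+O(\sqrt\varepsilon)\big).$$

Since $\sum_i\tilde y_i|\log\tilde y_i|=O(N\log2N)$, equation (13) follows. At $v=1$ and $S=4$ we have $U=0$ and $(S-v)/D^2=1/12$. This proves (a).

For (b), subtract κ from (12) and divide by $\kappa\varepsilon^2=576N/\varepsilon$. The assumption $\pi\ge P-7$ yields

$$\frac{S-v}{D^2}-\frac{(\sqrt v-1)^2}{2D\varepsilon^2}\ge\frac1{12}-O(\varepsilon).$$

As $(S-v)/D^2\le1/D$, for small ε this forces $D\le13$ and $|v-1|=O(\varepsilon)$. The derivative of $(S-v)/D^2$ in $v$ has absolute value at most 3. Comparing with $v=1$ therefore gives

$$\frac{S-v}{D^2}\le\frac1{12}-\frac{(S-4)^2}{12(S+2)^2}+3|v-1|.$$

Thus $|S-4|=O(\sqrt\varepsilon)$, and (13) applies. Finally, $|v-1|\le3|\sqrt v-1|$ for small ε, so

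$$-U+\kappa\varepsilon^2\frac{S-v}{D^2}\le\frac{\kappa\varepsilon^2}{12}+9\kappa\varepsilon^2|\sqrt v-1|-\frac\kappa{26}(\sqrt v-1)^2\le\frac{\kappa\varepsilon^2}{12}+O(\kappa\varepsilon^4).$$

Since $\kappa\varepsilon^4=576N\varepsilon$, equations (12) and (13) prove (b). ∎

**Step 5: The gap.** Fix a small absolute constant $c\le1/4000$. There is an absolute $\varepsilon_1>0$ such that $\varepsilon\le\varepsilon_1N^{-4}$ ensures both that Lemma 3 applies and that $CN\sqrt\varepsilon\le c/N$. Put $P'=P+(f^*-20)/3\ge P-20/3$. Lemmas 2 and 3, together with (10), give

$$\pi^*\ge P'-\frac cN\quad\text{if the formula is satisfiable},$$

$$\pi^*\le P'-\frac1{942N}+\frac cN\quad\text{otherwise}.$$

The gap is at least $1/(2000N)$, and $P'\le2\kappa$. An approximation with δ a sufficiently small constant multiple of $1/(N\kappa)$ therefore decides satisfiability.

To obtain rational input, take ε rational and round each $a_{ik}$ to within δ. Each choice probability changes by a factor between $e^{-2\delta}$ and $e^{2\delta}$. So does $\pi^*$, because optimal markups are positive. For a small enough constant in δ, half the gap remains and $\sigma\le6\varepsilon$. In particular, $\kappa\sigma^3\le125000N$.

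**(i)** Take $\varepsilon=N^{-e_0}$ for a fixed integer $e_0>\max\{4,\alpha/(1-3\alpha)\}$. For large $N$, Step 5 applies and $6\varepsilon\le\min\{\sigma_0,\kappa^{-\alpha}\}$. The input length, $L$ and $1/\delta$ are polynomial in $N$. A scheme would therefore decide 3SAT in polynomial time.

**(ii)** Fix any $\theta>0$ and take $\varepsilon=2^{-\lceil\theta N\rceil}$. Then $\log_2\kappa\ge3\theta N$, so $\kappa\sigma^3\le125000N\le g(\kappa)$ for large $N$. Both $L$ and $1/\delta$ are at most $\mathrm{poly}(N)2^{3\theta N}$. A scheme would decide 3SAT in time $\mathrm{poly}(N)2^{C'\theta N}$, where $C'$ depends only on the scheme. Since $N=6M$ and θ is arbitrary, this contradicts ETH.

**(iii)** Apply Steps 2–4 with $B=0$, any $N$, and $\varepsilon\le\varepsilon_1N^{-4}$, without rounding. Consider the closed set of prices at which $\pi\ge P'-c/N$. By Lemmas 2 and 3(a), it contains a point with each of the $2^N$ sign patterns of $\mathbf z$.

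By Lemma 3(b) and (9), every point of this set has $(v,S)$ near $(1,4)$. Moreover, each pair $(s_j,|z_j|)$ computed from $\tilde{\mathbf y}$ lies within $\sqrt{156c}$ of $(1,z^*)$. Since $0<z^*<1$, a small $c$ keeps every $\tilde y_i$ and every $|z_j|$ bounded away from zero.

The set is therefore compact, and the sign patterns split it into $2^N$ disjoint nonempty compact pieces. A maximizer of π on any piece is a local maximum of π. ∎

### A.5 Proof of Corollary 1

For large κ we have $\kappa\sigma^3=T^{3/2}\kappa^{-1/2}\le1$, so Proposition 2 applies. Distinct optima therefore have distinct total shares. The set $\mathcal Q^*$ of optimal total shares is compact by (2), and it has at least two elements.

Near any optimum, the implicit function theorem gives an analytic curve $\mathbf q(Q)$ of points that are stationary at fixed total share $Q$. By concavity, each maximizes profit at its total share. The frontier is thus analytic near every point of $\mathcal Q^*$, so each such point is either isolated in $\mathcal Q^*$ or interior to it. The non-isolated points form a bounded subset of $\mathbb R$ that is both open and closed, and hence empty. So $\mathcal Q^*$ is finite.

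Take consecutive elements $Q_1<Q_2$ of $\mathcal Q^*$. For $\gamma>0$, every maximizer of $\pi+\gamma\sum_iq_i$ has total share at least $Q_2$. For $\gamma<0$, every maximizer has total share at most $Q_1$. For $\gamma=0$, the total share lies in $\mathcal Q^*$. No multiplier yields a share in $(Q_1,Q_2)$. ∎
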